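# Linear convergence of Wasserstein proximal descent schemes without spatial regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lascu, Majka, Šiška and Szpruch proved linear convergence of the proximal point, prox-linear and proximal gradient schemes for entropy-regularized flat-convex functions, assuming a uniform logarithmic Sobolev inequality (LSI), a log-concave reference measure and a regular Wasserstein gradient. We show that the first two schemes need neither log-concavity nor spatial regularity: the potential and the interaction may be merely measurable. This covers two-layer mean-field networks with ReLU activation, which had been left open, and also discontinuous activations. The key point is that a proximal step dissipates a relative entropy between consecutive iterates, and this term absorbs the rough part of the linearization error. In the original smooth setting we improve all three rates and double the admissible step-size of the prox-linear scheme. Examples show that both thresholds in our prox-linear theorem are sharp, and that the proximal gradient scheme can fail for ReLU networks at every step-size.

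## 1. Introduction

This paper concerns the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}F^\sigma(\mu),\qquad F^\sigma(\mu):=F(\mu)+\sigma\operatorname{KL}(\mu|\rho),\tag{1.1}$$

where $F$ is convex along mixtures (flat-convex), $\rho\propto e^{-U}$ is a probability measure and $\sigma>0$. The main example is the training of two-layer neural networks in the mean-field regime. There the flat derivative $V_\mu:=\frac{\delta F}{\delta\mu}(\mu,\cdot)$ is in general no smoother than the activation function.

### 1.1. JKO-based stepping schemes

Fix $\tau>0$. Following [LMSS], we study three variants of the scheme of Jordan, Kinderlehrer and Otto [JKO]. They are the proximal point scheme

$$\mu^{n+1}=\operatorname*{argmin}_{\mu}\Big\{F^\sigma(\mu)+\frac1{2\tau}\mathcal W_2^2(\mu,\mu^n)\Big\},\tag{1.2}$$

the prox-linear scheme

$$\mu^{n+1}=\operatorname*{argmin}_{\mu}\Big\{\int V_{\mu^n}\,d\mu+\sigma\operatorname{KL}(\mu|\rho)+\frac1{2\tau}\mathcal W_2^2(\mu,\mu^n)\Big\},\tag{1.3}$$

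and the proximal gradient scheme

$$\nu^{n+1}=(I_d-\tau\nabla V_{\mu^n})_\#\mu^n,\qquad \mu^{n+1}=\operatorname*{argmin}_{\mu}\Big\{\sigma\operatorname{KL}(\mu|\rho)+\frac1{2\tau}\mathcal W_2^2(\mu,\nu^{n+1})\Big\}.\tag{1.4}$$

All minimizations are over $\mathcal P_2(\mathbb R^d)$ and are assumed to be solved exactly.

### 1.2. Connection to the Wasserstein gradient flow

Suppose that the Gibbs measures $\Phi[\mu]\propto e^{-V_\mu/\sigma}\rho$ satisfy an LSI with a common constant $C$, and put $\alpha:=\sigma C$. For smooth data, the optimality gap decays like $e^{-2\alpha t}$ along the Wasserstein gradient flow of $F^\sigma$ [NWS, Chi]. The main theorem of [LMSS, Theorem 3.4] is a discrete counterpart. It requires $U$ to be convex and $F$ to be Wasserstein differentiable, with a Lipschitz gradient in the case of (1.3) and (1.4). As $\tau\to0$, its rates correspond to $e^{-\alpha t}$.

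The drift of the flow involves $\nabla V_\mu$ and $\nabla U$, but (1.2) and (1.3) involve neither. Moreover, the LSI only needs the gradient of the logarithm of $d\mu^{n+1}/d\Phi[\cdot]$. A proximal step makes this function semiconvex, however rough $V_\mu$ and $U$ are.

The real obstacle is the linearization error in (1.3), which for rough $F$ is not bounded by any multiple of $\mathcal W_2^2(\mu^{n+1},\mu^n)$. We show that each step also dissipates $\sigma\operatorname{KL}(\mu^n|\mu^{n+1})$. For a bounded measurable interaction, an arbitrarily small fraction of this term controls the part of the error that the Wasserstein distance does not.

### 1.3. Our contribution

- Theorem 3.1 gives optimality conditions and dissipation inequalities for a proximal step with a measurable potential.
- Theorem 3.2 proves linear convergence of the three schemes under weaker assumptions than in [LMSS], and with strictly better rates. For (1.3), a one-sided bound on the linearization error by $\mathcal W_2^2$ and $\operatorname{KL}$ together replaces the Lipschitz gradient.
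- Theorem 3.4 shows that this bound is automatic for bounded measurable interactions.
- Theorem 3.6 shows that the thresholds for (1.3) are sharp, and that (1.4) cannot converge without some spatial regularity.
- Section 4 answers the question on ReLU networks from [LMSS, Section 4], positively for (1.2) and (1.3) and negatively for (1.4).

### 1.4. Related works

The closest work is [LMSS]. Like that paper, we use the proximal Gibbs measure and the entropy sandwich inequality of [NWS, Chi]. The rates are compared after Theorem 3.2.

The factor $(1+\alpha\tau)^{-2}$ that we obtain for (1.2) is not new. Zhu and Chen [ZC] proved it under a Wasserstein Polyak–Łojasiewicz inequality, following a Euclidean envelope argument of [CCSW], which we also use (Lemma 9.2). For relative entropy, Dugar and Liang [DL] derived it from the hypercontractivity of [BGL]. For (1.2), our contribution is only that no Wasserstein differentiability is needed.

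Cortild and Ketels [CK] found the exact rate of the Euclidean proximal gradient method under a Polyak–Łojasiewicz inequality, for a convex regularizer and steps up to the inverse smoothness constant. They rewrite the method as a proximal step with a modified penalty. Our treatment of (1.4) uses the same device, and our Gaussian example is the analogue of their quadratic one. Wasserstein forward–backward methods are analyzed in [SKL, UFFFI] under geodesic convexity, and in [Luu] for difference-of-convex potentials. In continuous time and for smooth $F$, sharp local rates are given in [WC]. Entropic fictitious play [CRW] also avoids spatial gradients in its update, but it is a different algorithm.

Optimality conditions in terms of Kantorovich potentials are classical for regular data [San, Chapters 7–8], and JKO steps with general costs are studied in [RW]. Our Assumption 2.3 is modelled on relative smoothness [BBT, LFN, AKL], and inequality (3.1) is of the three-point type familiar from [CT]. We know of no earlier convergence result for (1.3) with a nonsmooth interaction.

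## 2. Preliminaries and assumptions

### 2.1. Notation

We write $\mathcal P_2=\mathcal P_2(\mathbb R^d)$, and $\gamma_1,\gamma_2$ for the marginals of a measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$. Weak convergence is tested against bounded continuous functions, and "a.e." without a measure refers to Lebesgue measure. We write $\|\mu-\nu\|_1$ for the $L^1$ distance between densities. An absolutely continuous probability measure $\pi$ satisfies $\mathrm{LSI}(C)$ if

$$\int ue^u\,d\pi\le\frac1{2C}\int|\nabla u|^2e^u\,d\pi$$

for all locally Lipschitz $u$ with $\int e^ud\pi=1$. The classical facts (A1)–(A6) that we use are stated in Appendix A.

Throughout, $U:\mathbb R^d\to\mathbb R$ is Borel and $\rho\propto e^{-U}$ belongs to $\mathcal P_2$. We set $\mathcal D:=\{\mu\in\mathcal P_2:\operatorname{KL}(\mu|\rho)<\infty\}$, and $F^\sigma:=+\infty$ outside $\mathcal D$.

**Assumption 2.1 (Flat convexity).** The function $F$ is finite on $\mathcal D$. For each $\nu\in\mathcal D$ there is a Borel function $V_\nu$ with $\sup_x|V_\nu(x)|/(1+|x|^2)<\infty$ and $Z(\nu):=\int e^{-V_\nu/\sigma}d\rho<\infty$, such that

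$$D_F(\mu|\nu):=F(\mu)-F(\nu)-\int V_\nu\,d(\mu-\nu)$$

satisfies $D_F(\mu|\nu)\ge0$ and $D_F(\nu+\varepsilon(\mu-\nu)|\nu)=o(\varepsilon)$ as $\varepsilon\downarrow0$, for all $\mu\in\mathcal D$.

Let $\Phi[\nu]:=Z(\nu)^{-1}e^{-V_\nu/\sigma}\rho$. For $\mu\in\mathcal P_2$ we have

$$\sigma\operatorname{KL}(\mu|\Phi[\nu])=\sigma\operatorname{KL}(\mu|\rho)+\int V_\nu\,d\mu+\sigma\log Z(\nu).\tag{2.1}$$

Hence, for $\mu,\nu\in\mathcal D$,

$$F^\sigma(\mu)-F^\sigma(\nu)=\sigma\operatorname{KL}(\mu|\Phi[\nu])-\sigma\operatorname{KL}(\nu|\Phi[\nu])+D_F(\mu|\nu).\tag{2.2}$$

Fix $\mu^0\in\mathcal D$ and a real number $E>F^\sigma(\mu^0)$. The next three assumptions only concern the sublevel set $\mathcal S:=\{F^\sigma\le E\}$.

**Assumption 2.2 (LSI on a sublevel set).** There is $C>0$ such that $\Phi[\nu]$ satisfies $\mathrm{LSI}(C)$ for every $\nu\in\mathcal S$. We write $\alpha:=\sigma C$.

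**Assumption 2.3 (Smoothness relative to transport and entropy).** There are $L\ge0$ and $\theta\in[0,1)$ such that

$$D_F(\mu|\nu)\le\frac L2\mathcal W_2^2(\mu,\nu)+\theta\sigma\operatorname{KL}(\nu|\mu)\qquad\text{for all }\mu,\nu\in\mathcal S.\tag{2.3}$$

To see why the entropy term matters, take $d=1$ and $F(\mu)=\frac12\mu((0,\infty))^2$. Let $\nu$ have a density bounded above and below near $0$, and obtain $\mu$ by reflecting the mass of $(-r,0)$ onto $(0,r)$. Then $D_F(\mu|\nu)$ is of order $r^2$, while $\mathcal W_2^2(\mu,\nu)=O(r^3)$.

The following assumption is used only for (1.4).

**Assumption 2.4 (Spatial smoothness).** There are $m,M\ge0$ such that, for all $\nu\in\mathcal S$, the function $V_\nu$ is $C^1$, $V_\nu+\frac m2|\cdot|^2$ is convex, and $V_\nu-\frac M2|\cdot|^2$ is concave.

By the *smooth setting* with constant $\Lambda$ we mean the following situation. The potential $U$ is convex, $F$ and $V_\nu$ are defined for all $\nu\in\mathcal P_2$ with $D_F\ge0$ there, each $V_\nu$ is $C^1$, and

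$$|\nabla V_\mu(x)-\nabla V_\nu(y)|\le\Lambda\big(|x-y|+\mathcal W_2(\mu,\nu)\big).\tag{2.4}$$

This is the setting of parts 2 and 3 of [LMSS, Theorem 3.4], whose LSI hypothesis we read in the usual sense above. By Lemma 9.3, it implies Assumptions 2.3 and 2.4 with $\theta=0$ and $L=m=M=\Lambda$.

**Definition 2.5 (Admissible cost).** Let $t>0$. A continuous function $c:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ is *$t$-admissible* if, for every $x$, we have $c(x,x)=0$ and the map $y\mapsto\frac1{2t}|y|^2-c(x,y)$ is convex and differentiable.

Such a cost satisfies $c(x,z)\le c(x,y)+\nabla_yc(x,y)\cdot(z-y)+\frac1{2t}|z-y|^2$. Taking first $y=x$, and then $z=y-t\nabla_yc(x,y)$, gives

$$c(x,y)\le\frac{|x-y|^2}{2t},\qquad|\nabla_yc(x,y)|^2\le\frac2t\,c(x,y).\tag{2.5}$$

## 3. Main results

The argument has three steps.

1. Each scheme is rewritten as a proximal step for the entropy relative to a Gibbs measure, with an admissible cost.
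2. Theorem 3.1 gives three linear inequalities for such a step.
3. These inequalities bound the right-hand side of (2.2), and the sandwich inequality turns the bound into a rate.

**Theorem 3.1 (Optimality conditions and dissipation).** *Let $\pi,\nu\in\mathcal P_2$, with $\pi$ equivalent to Lebesgue measure, and let $c$ be $t$-admissible. Suppose that $\gamma$ minimizes*

$$J(\gamma):=\sigma\operatorname{KL}(\gamma_2|\pi)+\int c\,d\gamma$$

*over $\{\gamma\in\mathcal P_2(\mathbb R^{2d}):\gamma_1=\nu\}$, and put $\mu:=\gamma_2$.*

1. *The function $g:=\sigma\log\frac{d\mu}{d\pi}$ has a finite version for which $g+\frac1{2t}|\cdot|^2$ is convex. It satisfies $\nabla g(y)=-\nabla_yc(x,y)$ for $\gamma$-a.e. $(x,y)$.*
2. *We have*
$$J(\gamma)+\sigma\operatorname{KL}(\nu|\mu)\le\sigma\operatorname{KL}(\nu|\pi).\tag{3.1}$$
3. *If $\pi$ satisfies $\mathrm{LSI}(C)$ and $s:=\sigma Ct$, then*
$$s\,\sigma\operatorname{KL}(\mu|\pi)\le\int c\,d\gamma,\qquad(1+s)J(\gamma)\le\sigma\operatorname{KL}(\nu|\pi).\tag{3.2}$$

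Under Assumptions 2.1 and 2.2, $F^\sigma$ has a unique minimizer $\mu^*$ (Lemma 9.1). Write $\mathcal G(\mu):=F^\sigma(\mu)-F^\sigma(\mu^*)$. For $s>0$, $\ell\ge0$ and $\theta\in[0,1)$, define

$$Q(s,\ell,\theta):=\max\Big\{\theta,\ \frac{\ell+\theta s}{1+s},\ \frac{1+(\ell+\theta)s+\theta s^2}{(1+s)^2}\Big\}.$$

Then $Q<1$ exactly when $\ell<1+(1-\theta)s$. For $\ell\le1$ we have

$$Q(s,\ell,0)=\frac{1+\ell s}{(1+s)^2}\le\frac1{1+(2-\ell)s}.\tag{3.3}$$

**Theorem 3.2 (Linear convergence).** *Let Assumptions 2.1 and 2.2 hold. In each case below, the iterates exist, are unique, stay in $\mathcal S$, and satisfy*

$$\mathcal G(\mu^{n+1})\le q\,\mathcal G(\mu^n)\qquad\text{for all }n\ge0,$$

*with the stated $q<1$.*

1. *For (1.2) and every $\tau>0$, $q=(1+\alpha\tau)^{-2}$.*
2. *For (1.3), suppose that Assumption 2.3 holds and $\tau\big(L-(1-\theta)\alpha\big)<1$, which is the case whenever $\tau L\le1$. Then $q=Q(\alpha\tau,\tau L,\theta)$.*
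3. *For (1.4), suppose that Assumptions 2.3 and 2.4 hold, $\tau M<1$ and $\tau(L+M)\le1$. Then*
$$q=Q\Big(\frac{\alpha\tau}{1+\tau m},\frac{\tau L}{1-\tau M},\theta\Big).$$
4. *For (1.4) in the smooth setting with $\tau\Lambda<1$,*
$$q=\Big(1+\frac{2(1-\tau\Lambda)}{(1+\tau\Lambda)^2}\,\alpha\tau\Big)^{-1}.$$

To compare with [LMSS], consider the smooth setting, put $a=\tau\Lambda$, and write each contraction factor as $(1+\omega\alpha\tau)^{-1}$. Using (3.3), the values of $\omega$ are as follows.

| Scheme | [LMSS, Theorem 3.4] | Theorem 3.2 |
|---|---|---|
| (1.2) | $1$ | $2+\alpha\tau$ |
| (1.3) | $\frac{1-2a}{1+a^2}$ for $a<\frac12$ | at least $2-a$ for $a\le1$ |
| (1.4) | $\frac{1-a}{1+4a^2}$ for $a<1$ | $\frac{2(1-a)}{(1+a)^2}$ for $a<1$ |

The gain is a factor of at least $2$ in the first two rows and at least $8/5$ in the third. As $\tau\to0$, all three recover the rate $e^{-2\alpha t}$ of the flow. Convexity of $U$ is used only in part 4.

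Lemma 9.1 and Talagrand's inequality for $\mu^*=\Phi[\mu^*]$ give the following consequence.

**Corollary 3.3 (Convergence in KL and $\mathcal W_2^2$).** *In each case of Theorem 3.2,*

$$\frac\alpha2\mathcal W_2^2(\mu^n,\mu^*)\le\sigma\operatorname{KL}(\mu^n|\mu^*)\le q^n\,\mathcal G(\mu^0).$$

The next result shows that Assumption 2.3 does not require any spatial regularity.

**Theorem 3.4 (Measurable interactions).** *Let Assumptions 2.1 and 2.2 hold. Let $\mathcal K$ be a uniformly bounded family of Borel functions on $\mathbb R^d\times\mathbb R^d$ that is relatively compact in $L^1(\rho\otimes\rho)$, for instance a single bounded kernel. Suppose that, for some $L_0\ge0$,*

$$D_F(\mu|\nu)\le\frac{L_0}2\mathcal W_2^2(\mu,\nu)+\sup_{k\in\mathcal K}\iint k\,d(\mu-\nu)^{\otimes2}\qquad\text{for all }\mu,\nu\in\mathcal S.\tag{3.4}$$

*Then for every $\theta\in(0,1)$ there is $L_\theta\in(0,\infty)$ such that Assumption 2.3 holds with $(L_\theta,\theta)$. For every $\tau\le\theta/L_\theta$, the prox-linear scheme satisfies*

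$$\mathcal G(\mu^n)\le\Big(\theta+\frac{1-\theta}{(1+\alpha\tau)^2}\Big)^n\mathcal G(\mu^0).$$

For small steps, the prox-linear scheme therefore achieves the fraction $1-\theta$ of the decrease guaranteed for the proximal point scheme. The constant $L_\theta$ depends on $E$, $\sigma$ and the roughness of $\mathcal K$, and it may be very large.

**Corollary 3.5 (Bounded flat derivatives suffice).** *Let Assumption 2.1 hold, let $\rho$ satisfy an LSI, and let $V_\nu(x)$ be bounded on $\mathcal S\times\mathbb R^d$. Suppose that, for $\mu,\nu\in\mathcal S$,*

$$D_F(\mu|\nu)=\int_0^1(1-\varepsilon)\iint\frac{\delta^2F}{\delta\mu^2}\big(\nu+\varepsilon(\mu-\nu),x,y\big)\,d(\mu-\nu)^{\otimes2}\,d\varepsilon,$$

*where $\frac{\delta^2F}{\delta\mu^2}$ is bounded, Borel in $(x,y)$, and weakly continuous on $\mathcal S$ for each fixed $(x,y)$. Then Assumption 2.2 and the conclusions of Theorem 3.4 hold.*

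**Theorem 3.6 (Sharpness).**

1. *The factor in Theorem 3.2(1), and the factors in Theorem 3.2(2) and (3) with $L=\theta=0$, are attained at every step by Gaussian examples.*
2. *Let $\alpha\tau\le1$ and $\tau L\le1$. There are examples satisfying Assumptions 2.1 and 2.3 with $\theta=0$, in which $\Phi[\mu^0]$ satisfies $\mathrm{LSI}(\alpha/\sigma)$ and the ratio $\mathcal G(\mu^1)/\mathcal G(\mu^0)$ for (1.3) is arbitrarily close to $Q(\alpha\tau,\tau L,0)$.*
3. *Let $\tau L>1$ and $\theta=0$. There are $\sigma,\rho,F$ satisfying Assumption 2.1, and satisfying Assumption 2.2 and (2.3) on all of $\mathcal D$, for which (1.3) fails to converge from some $\mu^0\in\mathcal D$.*
4. *The same holds for $L=0$, any $\theta>1$ and any $\tau>0$.*
5. *Let Assumptions 2.1 and 2.2 hold. Let $\mu^{n+1}$ be given by the minimization in (1.4), with arbitrary $\nu^{n+1}\in\mathcal P_2$. If $\mathcal G(\mu^n)\to0$, then $\frac1{2\tau}|\cdot|^2-V_{\mu^*}$ agrees a.e. with a convex function.*

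Our one-step estimate for (1.3) involves only the LSI constant of $\Phi[\mu^n]$, and part 2 shows that it is optimal in that form. When $L>0$, we do not claim that $Q^n$ is the exact worst case over $n$ steps. Part 5 applies however the gradient in (1.4) is defined at points of non-differentiability.

## 4. Two-layer mean-field neural networks and the energy distance

In this section $U$ is strongly convex, for instance quadratic, and $\mu^0\in\mathcal D$ and $E>F^\sigma(\mu^0)$ are arbitrary.

We use the architecture of [LMSS, Section 4]. Let $\eta$ be a finite measure with finite second moments on the data $(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $\bar z=(z,1)$. For an activation $\varphi$, define

$$p_\mu(z):=\int\varphi(x\cdot\bar z)\,\mu(dx),\qquad F(\mu):=\frac12\int|p_\mu(z)-y|^2\,d\eta.$$

**Proposition 4.1.** *Let $\varphi=\varphi_1+\varphi_2$, with $\varphi_1$ Lipschitz and $\varphi_2$ bounded and Borel.*

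1. *The scheme (1.2) converges linearly for every $\tau>0$, and (1.3) converges linearly for all sufficiently small $\tau$.*
2. *If $\varphi_2=0$, then (1.3) contracts by $(1+L\alpha\tau^2)/(1+\alpha\tau)^2$ whenever $\tau L\le1$, where $L=\operatorname{Lip}(\varphi)^2\big\|\int\bar z\bar z^\top d\eta\big\|_{\rm op}$.*
3. *For $\varphi(u)=u_+$ and $\eta=\delta_{(-1,0)}$, the gap $\mathcal G(\mu^n)$ along (1.4) does not tend to zero, for any $\tau>0$.*

*Proof.* Expanding the square gives

$$V_\nu(x)=\int(p_\nu(z)-y)\varphi(x\cdot\bar z)\,d\eta,\qquad D_F(\mu|\nu)=\frac12\int|p_\mu-p_\nu|^2\,d\eta.$$

By Cauchy–Schwarz, $|V_\nu(x)-V_\nu(x')|\le A\sqrt{F(\nu)}\,(1+|x-x'|)$, where $A$ depends only on $\varphi$ and $\eta$. Assumption 2.1 follows. Since $F\le E$ on $\mathcal S$, Lemma 9.5 gives Assumption 2.2.

Let $(X,Y)$ be an optimal coupling of $\nu$ and $\mu$. Then

$$\int\Big|\int\varphi_1(x\cdot\bar z)\,d(\mu-\nu)\Big|^2d\eta\le\operatorname{Lip}(\varphi_1)^2\int\mathbb E|(Y-X)\cdot\bar z|^2d\eta\le L\,\mathcal W_2^2(\mu,\nu),$$

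with $L$ defined from $\varphi_1$. If $\varphi_2=0$, this is Assumption 2.3 with $\theta=0$, and part 2 follows from Theorem 3.2. In general, the inequality $\frac12(u+v)^2\le u^2+v^2$ gives (3.4) with $L_0=2L$ and the bounded kernel $k(x,x')=\int\varphi_2(x\cdot\bar z)\varphi_2(x'\cdot\bar z)\,d\eta$. Theorems 3.2 and 3.4 give part 1.

In part 3, $V_{\mu^*}(x)=(1+p_{\mu^*}(0))(x_d)_+$ with $p_{\mu^*}(0)\ge0$. The continuous function $\frac1{2\tau}|\cdot|^2-V_{\mu^*}$ has a concave kink, so Theorem 3.6(5) rules out convergence. ∎

This covers ReLU, the Heaviside and sign functions, and quantized activations such as $\lfloor u\rfloor$. The step-size in part 2 does not depend on $\sigma$, the labels or $\mu^0$. Working on a sublevel set is useful even for smooth unbounded activations, because the constants computed in [LMSS, Proposition 4.1] depend on the first moment of the measure.

Our second example has explicit constants with $\theta>0$.

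**Proposition 4.2.** *Let $\bar\mu\in\mathcal P_2$ and $F(\mu)=-\frac12\iint|x-y|\,d(\mu-\bar\mu)^{\otimes2}$. For every $\tau<2\sigma$, in every dimension, (1.3) contracts by the factor*

$$q=\frac{1+\alpha\tau^2/(2\sigma)}{1+\alpha\tau}.$$

*Proof.* The function $V_\nu(x)=-\int|x-y|\,(\nu-\bar\mu)(dy)$ is $2$-Lipschitz. Also $D_F(\mu|\nu)=-\frac12\iint|x-y|\,d(\mu-\nu)^{\otimes2}$, which is nonnegative [SR]. So Assumption 2.1 holds, and Lemma 9.5 gives Assumption 2.2.

Write $-|u|=-\sqrt{|u|^2+\tau^2}+b(u)$, where $0\le b\le\tau$. The Hessian of the first term has norm at most $1/\tau$. Since $\mu-\nu$ has zero mass, we may replace $b$ by $b-\tau/2$. Lemma 9.4 and Pinsker's inequality give

$$D_F(\mu|\nu)\le\frac1{2\tau}\mathcal W_2^2(\mu,\nu)+\frac\tau4\|\mu-\nu\|_1^2\le\frac1{2\tau}\mathcal W_2^2(\mu,\nu)+\frac\tau2\operatorname{KL}(\nu|\mu).$$

Apply Theorem 3.2(2) with $L=1/\tau$ and $\theta=\tau/(2\sigma)$. ∎

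## 5. Proof of Theorem 3.2

By induction, it suffices to treat one step from $\nu:=\mu^n$, assuming $F^\sigma(\nu)\le F^\sigma(\mu^0)<E$. By (A3), $\Phi[\mu]\in\mathcal P_2$ for all $\mu\in\mathcal S$.

*Proof of part 1.* Fix $t>0$. Outside $\mathcal S$, the function $\mathcal G+\frac1{2t}\mathcal W_2^2(\cdot,\nu)$ exceeds its value at $\nu$. By Lemma 9.1 and strict convexity, it therefore has a unique minimizer $\mu_t$, and $\mu_t\in\mathcal S$. Consider the convex function

$$\Psi:=\sigma\operatorname{KL}(\cdot|\Phi[\mu_t])+\frac1{2t}\mathcal W_2^2(\cdot,\nu).$$

For $\mu'\in\mathcal D$ and $\mu^\varepsilon=\mu_t+\varepsilon(\mu'-\mu_t)$, minimality and (2.2) give

$$0\le\Psi(\mu^\varepsilon)-\Psi(\mu_t)+D_F(\mu^\varepsilon|\mu_t)\le\varepsilon\big(\Psi(\mu')-\Psi(\mu_t)\big)+o(\varepsilon).$$

So $\mu_t$ minimizes $\Psi$. Theorem 3.1 then applies to an optimal coupling of $\nu$ and $\mu_t$, with $\pi=\Phi[\mu_t]$ and $c=\frac1{2t}|x-y|^2$. By (9.1) and the first inequality in (3.2),

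$$\alpha t\,\mathcal G(\mu_t)\le\alpha t\,\sigma\operatorname{KL}(\mu_t|\Phi[\mu_t])\le\frac1{2t}\mathcal W_2^2(\mu_t,\nu).$$

This holds for every $t>0$, so Lemma 9.2 gives $\mathcal G(\mu_\tau)\le(1+\alpha\tau)^{-2}\mathcal G(\nu)$. ∎

*Proof of parts 2 and 3.* Put $\pi:=\Phi[\nu]$ and $V:=V_\nu$.

*Step 1. Reduction to Theorem 3.1.* By (2.1), the scheme (1.3) minimizes $\sigma\operatorname{KL}(\cdot|\pi)+\frac1{2\tau}\mathcal W_2^2(\cdot,\nu)$. By (A2), there is a unique minimizer $\mu$, and it lies in $\mathcal D$. An optimal coupling $\gamma$ of $\nu$ and $\mu$ minimizes $J$ for $c=\frac1{2\tau}|x-y|^2$. In this case put $t:=\tau$ and $\ell:=\tau L$.

For (1.4), the map $T:=I_d-\tau\nabla V$ is the Lipschitz gradient of a strongly convex function, hence a bi-Lipschitz bijection. Again (A2) gives a unique next iterate $\mu\in\mathcal D$. Define

$$c(x,y):=\frac{|y-x|^2}{2\tau}-\big[V(y)-V(x)-\nabla V(x)\cdot(y-x)\big].$$

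By Assumption 2.4, this cost is $t$-admissible for $t:=\tau/(1+\tau m)$, and $c(x,y)\ge\frac{1-\tau M}{2\tau}|y-x|^2$. Moreover,

$$\frac{|y-T(x)|^2}{2\tau}=c(x,y)+V(y)-V(x)+\frac\tau2|\nabla V(x)|^2.$$

Together with (2.1), this shows that for all $\gamma'$ with $\gamma'_1=\nu$,

$$J(\gamma')=\sigma\operatorname{KL}(\gamma'_2|\rho)+\frac1{2\tau}\int|y-T(x)|^2d\gamma'+\text{const}.\tag{5.1}$$

Hence $J$ is minimized by the coupling $\gamma$ of $\nu$ and $\mu$ under which $(T(x),y)$ is an optimal coupling of $T_\#\nu$ and $\mu$. In this case put $\ell:=\tau L/(1-\tau M)$.

In both cases, set $s:=\alpha t$ and

$$h_0:=\sigma\operatorname{KL}(\nu|\pi),\quad h:=\sigma\operatorname{KL}(\mu|\pi),\quad w:=\int c\,d\gamma,\quad b:=\sigma\operatorname{KL}(\nu|\mu).$$

Then $\frac L2\mathcal W_2^2(\mu,\nu)\le\ell w$, and Theorem 3.1 gives

$$h+w+b\le h_0,\qquad sh\le w,\qquad(1+s)(h+w)\le h_0.\tag{5.2}$$

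*Step 2. Combining the three inequalities.* The first inequality in (5.2) gives

$$h+\ell w+\theta b\le\theta h_0+(1-\theta)h+(\ell-\theta)w.$$

The other two, with $h\ge0$, place $(h,w)$ in the triangle with vertices

$$(0,0),\qquad\Big(0,\frac{h_0}{1+s}\Big),\qquad\Big(\frac{h_0}{(1+s)^2},\frac{sh_0}{(1+s)^2}\Big).$$

At these vertices, the affine upper bound equals $h_0$ times the three terms in the definition of $Q$. Therefore

$$h+\ell w+\theta b\le qh_0,\qquad q=Q(s,\ell,\theta)<1.\tag{5.3}$$

*Step 3. The new iterate lies in $\mathcal S$.* Let $\mu^\varepsilon=\nu+\varepsilon(\mu-\nu)$ for $\varepsilon\in[0,1]$. Whenever $\mu^\varepsilon\in\mathcal S$, we may use (2.3) in (2.2). Convexity of $\operatorname{KL}$ in each argument, convexity of $\mathcal W_2^2(\cdot,\nu)$ and (5.3) then give

$$F^\sigma(\mu^\varepsilon)-F^\sigma(\nu)\le\varepsilon(h-h_0+\ell w+\theta b)\le-\varepsilon(1-q)h_0\le0.\tag{5.4}$$

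The map $\varepsilon\mapsto F^\sigma(\mu^\varepsilon)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. If $F^\sigma(\mu)>E$, then $F^\sigma(\mu^\varepsilon)=E>F^\sigma(\nu)$ for some $\varepsilon$, which contradicts (5.4). So $\mu\in\mathcal S$.

*Step 4. Conclusion.* Take $\varepsilon=1$ in (5.4), and use $h_0\ge\mathcal G(\nu)$ from (9.1). This gives $\mathcal G(\mu)\le q\,\mathcal G(\nu)$. ∎

*Proof of part 4.* Put $a=\tau\Lambda$. Step 1 above only used $\tau M<1$, so we keep its notation. Let $X,Y$ be the coordinate maps, viewed as elements of $H:=L^2(\gamma;\mathbb R^d)$, and put $\delta:=\frac1{2\tau}\|Y-X\|^2$.

The function

$$\mathcal J(Y'):=\sigma\operatorname{KL}(\operatorname{Law}Y'|\rho)+\frac1{2\tau}\|Y'-T(X)\|^2$$

is minimized over $H$ at $Y$. Both $(T(X),Y)$ and $(T(X),X)$ are optimal couplings, the latter because $T$ is the gradient of a convex function. The law of $T(X)$ is absolutely continuous. By (A4),

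$$\mathcal J(Y)\le\mathcal J\big((1-\varepsilon)Y+\varepsilon X\big)\le(1-\varepsilon)\mathcal J(Y)+\varepsilon\mathcal J(X)-\varepsilon(1-\varepsilon)\delta.$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\mathcal J(Y)+\delta\le\mathcal J(X)$. By (5.1), this means $h+w+\delta\le h_0$. We also have $w\ge(1-a)\delta$, and $D_F(\mu|\nu)\le a\delta$ by Lemma 9.3. Thus (2.2) gives

$$\mathcal G(\nu)-\mathcal G(\mu)\ge2(1-a)\delta.\tag{5.5}$$

In particular, $\mu\in\mathcal S$.

Define $\hat F(Y'):=F(\operatorname{Law}Y')+\frac\Lambda2\|Y'\|^2$ and $A(Y'):=\nabla V_{\operatorname{Law}Y'}(Y')+\Lambda Y'$ on $H$. Since $0\le D_F\le\frac\Lambda2\mathcal W_2^2$ and each $\nabla V_{\mu'}$ is $\Lambda$-Lipschitz,

$$0\le\hat F(Y'')-\hat F(Y')-\langle A(Y'),Y''-Y'\rangle\le\frac{3\Lambda}2\|Y''-Y'\|^2.$$

By (A5), $\|A(Y)-A(X)\|^2\le3\Lambda\langle A(Y)-A(X),Y-X\rangle$.

The function $\sigma\log\frac{d\mu}{d\Phi[\mu]}=g+V_\mu-V_\nu+\text{const}$ is locally Lipschitz. By Theorem 3.1(1), its gradient at $Y$ equals

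$$A(Y)-A(X)-B(Y-X),\qquad B:=\Lambda+1/\tau.$$

Since $2B\ge3\Lambda$, expanding the square shows that this has norm at most $B\|Y-X\|$. Now (9.1) and the LSI for $\Phi[\mu]$ give

$$\mathcal G(\mu)\le\frac{B^2}{2\alpha}\|Y-X\|^2=\frac{(1+a)^2}{\alpha\tau}\,\delta.$$

Combining this with (5.5) proves the claim. ∎

## 6. Proof of Theorem 3.4

Let $B>0$ bound all $|k|$ with $k\in\mathcal K$. Let $R:=\sup_{\mathcal S}\operatorname{KL}(\cdot|\rho)$, which is finite by Lemma 9.1. Put

$$\beta:=\frac{16(2R+1)}{(\theta\sigma)^2},\qquad\zeta:=2Be^{-4\beta B^2}.$$

By relative compactness, there are $k_1,\dots,k_N\in C_c^\infty(\mathbb R^{2d})$ with $|k_i|\le B$, such that each $k\in\mathcal K$ can be written as $k=k_i+r$ with $\|r\|_{L^1(\rho\otimes\rho)}\le\zeta$ and $|r|\le2B$.

Fix $\mu,\nu\in\mathcal S$, with $\rho$-densities $f$ and $f'$. Let $\bar\mu=(\mu+\nu)/2$ and $u=d(\mu-\nu)/d\bar\mu$. By (A1),

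$$\int u^2d\bar\mu=2\int\frac{(f-f')^2}{f+f'}\,d\rho\le4\int\big(\sqrt f-\sqrt{f'}\big)^2d\rho\le4\operatorname{KL}(\nu|\mu).$$

Convexity of $v\mapsto e^{\beta v^2}$ on $[0,2B]$ gives $e^{\beta r^2}\le1+e^{4\beta B^2}|r|/(2B)$. Hence $\log\iint e^{\beta r^2}d\rho^{\otimes2}\le1$. Since $\operatorname{KL}(\bar\mu^{\otimes2}|\rho^{\otimes2})\le2R$, the entropy inequality in (A1) yields

$$\iint r^2\,d\bar\mu^{\otimes2}\le\frac{2R+1}\beta=\Big(\frac{\theta\sigma}4\Big)^2.$$

By Cauchy–Schwarz in $L^2(\bar\mu^{\otimes2})$,

$$\iint r\,d(\mu-\nu)^{\otimes2}=\iint r(x,y)u(x)u(y)\,d\bar\mu^{\otimes2}\le\frac{\theta\sigma}4\int u^2d\bar\mu\le\theta\sigma\operatorname{KL}(\nu|\mu).$$

Lemma 9.4 controls the smooth part $k_i$. So (2.3) holds for any positive

$$L_\theta\ge L_0+2\max_i\sup\|\nabla_x\nabla_yk_i\|_{\rm op}.$$

If $\tau\le\theta/L_\theta$, then (2.3) also holds with $L=\theta/\tau$. Theorem 3.2(2) gives the factor $Q(\alpha\tau,\theta,\theta)=\theta+(1-\theta)(1+\alpha\tau)^{-2}$. ∎

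*Proof of Corollary 3.5.* Assumption 2.2 follows from the Holley–Stroock criterion in (A3). By dominated convergence, $\mu\mapsto\frac12\frac{\delta^2F}{\delta\mu^2}(\mu,\cdot,\cdot)$ is continuous from $\mathcal S$ to $L^1(\rho\otimes\rho)$. Its image $\mathcal K$ is compact by Lemma 9.1. Since $\mathcal S$ is convex, (3.4) holds with $L_0=0$. ∎

## 7. Proof of Theorem 3.6

In parts 1–4 we take $d=1$, and $N(x,v)$ denotes the Gaussian law with mean $x$ and variance $v$.

*Proof of part 1.* Let $\sigma U(x)=\frac{\alpha+m}2x^2$ and $F(\mu)=-\frac m2\int x^2d\mu$. Then $\Phi[\mu]=\mu^*=N(0,\sigma/\alpha)$ for all $\mu$, and $L=\theta=M=0$. Each scheme minimizes

$$\sigma\operatorname{KL}(\mu|\mu^*)+\frac1{2t}\mathcal W_2^2(\mu,\mu^n),$$

with $t=\tau$ for (1.2) and (1.3), and with $t=\tau/(1+\tau m)$ for (1.4), by (5.1).

Let $\mu^n=N(x_n,\sigma/\alpha)$, and let $\mu$ have mean $x$. By Talagrand's inequality, the objective is at least $\frac\alpha2x^2+\frac1{2t}(x-x_n)^2$, with equality for $\mu=N(x,\sigma/\alpha)$. So $\mu^{n+1}=N(x_n/(1+\alpha t),\sigma/\alpha)$, and the gap contracts by exactly $(1+\alpha t)^{-2}$. ∎

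*Proof of part 2.* Put $s=\alpha\tau\le1$, $\rho=N(0,\sigma/\alpha)$ and $\mu^0=N(R,\sigma/\alpha)$, and let

$$F(\mu)=\frac L2\Big(\int|x-R/2|\,d(\mu-\rho)\Big)^2.$$

Then $0\le D_F\le\frac L2\mathcal W_2^2$ and $\mu^*=\rho$. By symmetry, $F(\mu^0)=0$ and $\Phi[\mu^0]=\rho$. As in part 1, $\mu^1=N(R/(1+s),\sigma/\alpha)$. Since $R/(1+s)\ge R/2$, we have $\int|x-R/2|\,d(\mu^1-\rho)=-\frac{Rs}{1+s}+O(1)$ as $R\to\infty$. Therefore

$$\frac{\mathcal G(\mu^1)}{\mathcal G(\mu^0)}\longrightarrow\frac{\alpha+Ls^2}{\alpha(1+s)^2}=\frac{1+\tau Ls}{(1+s)^2}.\qquad∎$$

*Proof of part 3.* Define

$$p(\mu)=\int\max(-1,\min(x,1))\,d\mu,\qquad F(\mu)=\frac L2p(\mu)^2.$$

Then (2.3) holds on $\mathcal D$ with $\theta=0$. Choose $p_0\in(\frac1{\tau L},1)$ and $0<\sigma\le\min\{1,(Lp_0-\frac1\tau)(1-p_0)\}$. Let $\rho=\frac12(\rho_++\rho_-)$, where $\rho_\pm=N(\pm1,\varepsilon^2)$ and $\varepsilon$ is small. Up to a constant, $U(x)=x^2/(2\varepsilon^2)-\log\cosh(x/\varepsilon^2)$, so Lemma 9.5 gives a uniform LSI on $\mathcal D$.

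The set $\mathcal B=\{\mu\in\mathcal D:\sigma\operatorname{KL}(\mu|\rho)\le1+2/\tau\}$ contains $\rho_\pm$. Since $\int e^{(|x|-1)^2/(4\varepsilon^2)}d\rho\le\sqrt2$, the entropy inequality gives $\mathcal W_2(\mu,\operatorname{sign}_\#\mu)=O(\varepsilon)$ uniformly on $\mathcal B$. For measures on $\{-1,1\}$, $\mathcal W_2^2$ is twice the absolute difference of the means. Hence

$$\mathcal W_2^2(\mu,\nu)=2|p(\mu)-p(\nu)|+O(\varepsilon)\quad\text{uniformly for }\mu,\nu\in\mathcal B.\tag{7.1}$$

Let $\nu\in\mathcal B$ with $p:=p(\nu)\ge p_0$. Let $\mu$ be the next iterate, and put $p':=p(\mu)$. Comparing $\mu$ with $\rho_-$ in (1.3) gives

$$Lp(1+p')+\sigma\operatorname{KL}(\mu|\rho)+\frac1{2\tau}\mathcal W_2^2(\mu,\nu)\le\sigma\log2+\frac{1+p}\tau+O(\varepsilon).$$

The terms on the left are nonnegative, so $\mu\in\mathcal B$ for small $\varepsilon$. Inserting (7.1), we obtain

$$(Lp-1/\tau)(1+p')\le\sigma\log2+O(\varepsilon)\le\sigma.$$

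Thus $p'\le-p_0$. By symmetry and induction, the iterates started at $\rho_+$ satisfy $(-1)^np(\mu^n)\ge p_0$ for all $n$. They do not converge, even weakly. ∎

*Proof of part 4.* Let $\rho=N(0,\varepsilon^2)$, $p(\mu)=\int\operatorname{sign}\,d\mu$ and $F(\mu)=\frac{\theta\sigma}2p(\mu)^2$. Pinsker's inequality gives (2.3) with $L=0$. For every $\nu\in\mathcal D$,

$$p(\Phi[\nu])=-\tanh(\theta p(\nu)),\qquad\Big|\log\frac{d\Phi[\nu]}{d\rho}\Big|\le2\theta,$$

and $\Phi[\nu]$ satisfies $\mathrm{LSI}(e^{-2\theta}\varepsilon^{-2})$. In particular, $s=\alpha\tau\to\infty$ as $\varepsilon\to0$.

Since $\theta>1$, there is $p_0\in(0,1)$ with $\tanh(\theta p_0)>p_0$. Suppose that $\operatorname{KL}(\nu|\rho)\le2\theta+1$ and $p(\nu)\ge p_0$. By (3.2), the next iterate $\mu$ satisfies $\operatorname{KL}(\mu|\Phi[\nu])\le(4\theta+1)/(1+s)^2$. For small $\varepsilon$, this gives $\operatorname{KL}(\mu|\rho)\le2\theta+1$ and, by Pinsker's inequality, $p(\mu)\le-p_0$. Starting from $\rho$ conditioned on $(0,\infty)$, we again have $(-1)^np(\mu^n)\ge p_0$ for all $n$. ∎

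*Proof of part 5.* By Theorem 3.1(1) with $\pi=\rho$, the functions $\sigma\log\frac{d\mu^n}{d\rho}+\frac1{2\tau}|\cdot|^2$ have finite convex versions for $n\ge1$. By (9.1) and Pinsker's inequality, $\|\mu^n-\mu^*\|_1\to0$. Along a subsequence, these convex functions therefore converge a.e. to $\frac1{2\tau}|\cdot|^2-V_{\mu^*}-\sigma\log Z(\mu^*)$. The claim follows from (A6). ∎

## 8. Proof of Theorem 3.1

*Step 1. A variational inequality.* By (2.5), $J(\gamma)\le J(\nu\otimes\pi)<\infty$. So $\mu=f\pi$ for some density $f$, and $g=\sigma\log f$ belongs to $L^1(\mu)$. Also $g_+\le\sigma f\in L^1(\pi)$.

For Borel sets $A\subset\mathbb R^{2d}$ and $B\subset\mathbb R^d$, and for $\varepsilon\in(0,1]$, put

$$\gamma^\varepsilon:=\gamma+\varepsilon\big[(\gamma|_A)_1\otimes\pi|_B-\pi(B)\,\gamma|_A\big].$$

This is a probability measure in $\mathcal P_2(\mathbb R^{2d})$ with first marginal $\nu$. Write $(\gamma|_A)_2=a\mu$ with $0\le a\le1$. The second marginal of $\gamma^\varepsilon$ has $\pi$-density $f+\varepsilon u$, where $u=\gamma(A)\mathbf 1_B-\pi(B)af$.

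Let $\chi(r)=r\log r$. Since $0\le f+\varepsilon u\le f+1$, the quotients $(\chi(f+\varepsilon u)-\chi(f))/\varepsilon$ are $\pi$-integrable. As $\varepsilon\downarrow0$ they decrease to $(1+\log f)u$, with the convention $-\infty\cdot0=0$. Minimality of $\gamma$, monotone convergence and $\int u\,d\pi=0$ give

$$0\le\int gu\,d\pi+\int_{A\times B}\big[c(x,z)-c(x,y)\big]\gamma(dx,dy)\,\pi(dz).$$

When $A$ and $B$ are the whole spaces, $u=1-f$, and this inequality forces $\int g\,d\pi>-\infty$. Hence $g\in L^1(\pi)$, and $\mu$ is equivalent to Lebesgue measure. For general $A$ and $B$, the inequality now reads

$$\int_{A\times B}\big[g(z)+c(x,z)-g(y)-c(x,y)\big]\gamma(dx,dy)\,\pi(dz)\ge0.$$

The integrand is integrable. By the monotone class theorem, it is nonnegative $\gamma\otimes\pi$-a.e.

*Step 2. A semiconvex version.* By Fubini's theorem, there is a Borel set $\Gamma$ with $\gamma(\Gamma)=1$ such that, for each $(x,y)\in\Gamma$, the value $g(y)$ is finite and $g(z)\ge g(y)+c(x,y)-c(x,z)$ for a.e. $z$. Define

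$$\tilde g(z):=\sup_{(x,y)\in\Gamma}\big[g(y)+c(x,y)-c(x,z)\big].$$

A supremum of continuous functions on $\mathbb R^d$ equals the supremum over a countable subfamily. So $\tilde g\le g$ a.e. On the other hand, $\tilde g(y)\ge g(y)$ for $(x,y)\in\Gamma$. This holds for $\mu$-a.e. $y$, and hence a.e. Thus $\tilde g$ is a version of $g$.

The function $\tilde g+\frac1{2t}|\cdot|^2$ is a supremum of convex functions and is finite a.e. It is therefore finite everywhere and locally Lipschitz. We rename $\tilde g$ as $g$. For $\gamma$-a.e. $(x,y)$, we then have

$$g(y)+c(x,y)\le g(z)+c(x,z)\qquad\text{for all }z\in\mathbb R^d.\tag{8.1}$$

Since $g$ is differentiable at $\mu$-a.e. $y$, part 1 follows.

*Step 3. The entropy dissipation.* For (3.1), we may assume $\operatorname{KL}(\nu|\pi)<\infty$. Taking $z=x$ in (8.1) gives, $\gamma$-a.e.,

$$\sigma\log\frac{d\nu}{d\mu}(x)=\sigma\log\frac{d\nu}{d\pi}(x)-g(x)\le\sigma\log\frac{d\nu}{d\pi}(x)-g(y)-c(x,y).$$

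The right-hand side is $\gamma$-integrable, and integrating proves (3.1).

*Step 4. Use of the LSI.* Apply the LSI to $g/\sigma$, and then use part 1 and (2.5):

$$\sigma\operatorname{KL}(\mu|\pi)\le\frac1{2\sigma C}\int|\nabla_yc|^2d\gamma\le\frac1s\int c\,d\gamma.$$

This is the first inequality in (3.2). Apply it to the costs $\frac1{2r}|x-y|^2$ with $r>0$, for which minimizers exist by (A2). This verifies the hypothesis of Lemma 9.2 for $G=\sigma\operatorname{KL}(\cdot|\pi)$ and $\alpha=\sigma C$. By (2.5) and that lemma,

$$J(\gamma)\le\min_{\mu'}\Big\{G(\mu')+\frac1{2t}\mathcal W_2^2(\mu',\nu)\Big\}\le\frac{G(\nu)}{1+s}.\qquad∎$$

## 9. Additional lemmas

The first lemma includes the sandwich inequality of [NWS, Chi], which we need under our weaker assumptions.

**Lemma 9.1.** *Let Assumptions 2.1 and 2.2 hold. Then $F^\sigma$ is weakly lower semicontinuous on $\mathcal D$, the set $\mathcal S$ is weakly compact, and $\operatorname{KL}(\cdot|\rho)$ is bounded on $\mathcal S$. The function $F^\sigma$ has a unique minimizer $\mu^*$, which satisfies $\mu^*=\Phi[\mu^*]$. For all $\mu\in\mathcal D$,*

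$$\sigma\operatorname{KL}(\mu|\mu^*)\le\mathcal G(\mu)\le\sigma\operatorname{KL}(\mu|\Phi[\mu]).\tag{9.1}$$

*Proof.* Lower semicontinuity at $\nu\in\mathcal D$ follows from (2.2), $D_F\ge0$ and (A1). By (2.2) with $\nu=\mu^0$, the function $\operatorname{KL}(\cdot|\Phi[\mu^0])$ is bounded on $\mathcal S$. Talagrand's inequality then bounds the second moments on $\mathcal S$, and (2.1) bounds $\operatorname{KL}(\cdot|\rho)$. So $\mathcal S$ is tight and its weak limit points lie in $\mathcal D$. By lower semicontinuity, they lie in $\mathcal S$.

A minimizer $\mu^*$ therefore exists, and it is unique by strict convexity. We have $\Phi[\mu^*]\in\mathcal D$ by (A3) and (2.1). Apply (2.2) with $\nu=\mu^*$ and $\mu=\mu^*+\varepsilon(\Phi[\mu^*]-\mu^*)$. Convexity gives $0\le-\varepsilon\sigma\operatorname{KL}(\mu^*|\Phi[\mu^*])+o(\varepsilon)$, so $\mu^*=\Phi[\mu^*]$. The two bounds in (9.1) follow from (2.2) for the pairs $(\mu,\mu^*)$ and $(\mu^*,\mu)$. ∎

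The next lemma is the envelope argument of [CCSW, ZC].

**Lemma 9.2.** *Let $G:\mathcal P_2\to[0,\infty]$ be not identically infinite, and let $\nu\in\mathcal P_2$. Suppose that, for each $t>0$, the value $e(t):=\inf\{G+\frac1{2t}\mathcal W_2^2(\cdot,\nu)\}$ is attained at some $\mu_t$ with*

$$\alpha t\,G(\mu_t)\le w_t:=\frac1{2t}\mathcal W_2^2(\mu_t,\nu).$$

*Then $(1+\alpha t)^2G(\mu_t)\le(1+\alpha t)e(t)\le G(\nu)$.*

*Proof.* The first inequality is immediate. The function $e$ is finite and concave in $1/t$, hence locally Lipschitz. The bound $e(r)\le G(\mu_t)+tw_t/r$ is an equality at $r=t$, so $e'(t)=-w_t/t$ at points of differentiability. By hypothesis, $\alpha t\,e(t)\le(1+\alpha t)w_t$. Thus $\frac d{dt}[(1+\alpha t)e(t)]\le0$ a.e. Since $e(r)\le G(\nu)$ for all $r$, letting $r\downarrow0$ proves the second inequality. ∎

**Lemma 9.3.** *In the smooth setting, Assumption 2.4 holds with $m=M=\Lambda$, and $D_F(\mu|\nu)\le\frac\Lambda2\mathcal W_2^2(\mu,\nu)$ on $\mathcal P_2$.*

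*Proof.* The first claim is immediate from (2.4). Let $\nu=\mu_0,\dots,\mu_N=\mu$ be equally spaced points on a Wasserstein geodesic, and put $W=\mathcal W_2(\mu,\nu)$. By (2.4), the function $V_{\mu_j}-V_\nu$ is $(\Lambda jW/N)$-Lipschitz. Using $D_F(\mu_{j-1}|\mu_j)\ge0$, we obtain

$$D_F(\mu|\nu)\le\sum_{j=1}^N\int(V_{\mu_j}-V_\nu)\,d(\mu_j-\mu_{j-1})\le\Lambda W^2\sum_{j=1}^N\frac j{N^2}.$$

Let $N\to\infty$. ∎

**Lemma 9.4.** *Let $k\in C^2(\mathbb R^{2d})$ have at most linear growth, with $\|\nabla_x\nabla_yk\|_{\rm op}\le B$. Then $\iint k\,d(\mu-\nu)^{\otimes2}\le B\,\mathcal W_2^2(\mu,\nu)$ for $\mu,\nu\in\mathcal P_2$.*

*Proof.* Let $(X,Y)$ and $(X',Y')$ be independent optimal couplings of $\nu$ and $\mu$. The integral equals

$$\mathbb E\big[k(Y,Y')-k(X,Y')-k(Y,X')+k(X,X')\big]\le B\,\mathbb E|Y-X|\,\mathbb E|Y'-X'|\le B\,\mathcal W_2^2(\mu,\nu).\qquad∎$$

The last lemma uses a smoothing argument attributed to Miclo, see [BGMZ].

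**Lemma 9.5.** *Let $U_0$ be $\beta$-strongly convex, and let $v$ be Borel with $|v(x)-v(x')|\le A(1+|x-x'|)$. Then the probability measure proportional to $e^{-U_0-v}$ satisfies an LSI with a constant depending only on $\beta$, $A$ and $d$.*

*Proof.* Let $\xi$ be a standard Gaussian vector. Put $v_r(x)=\mathbb E\,v(x+r\xi)$ and $A_r=A(1+r\sqrt d)$, so that $|v-v_r|\le A_r$. For every unit vector $e$, Cauchy–Schwarz gives

$$|\partial_e^2v_r(x)|=r^{-2}\big|\mathbb E\big[(v(x+r\xi)-v(x))((\xi\cdot e)^2-1)\big]\big|\le\sqrt2A_r/r^2.$$

Choose $r$ so that this is at most $\beta/2$. Then $U_0+v_r$ is $\frac\beta2$-strongly convex, and (A3) gives the LSI with constant $\frac\beta2e^{-2A_r}$. ∎

## Appendix A. Auxiliary results

**(A1)** Relative entropy is jointly convex and weakly lower semicontinuous, and it is strictly convex in its first argument where finite. The entropy inequality $\int u\,d\mu\le\operatorname{KL}(\mu|\pi)+\log\int e^ud\pi$ holds for Borel $u$ bounded below [DE]. We also use Pinsker's inequality $\|\mu-\nu\|_1^2\le2\operatorname{KL}(\nu|\mu)$, and the bound $\int(\sqrt f-\sqrt{f'})^2d\rho\le\operatorname{KL}(f'\rho|f\rho)$ for probability densities $f,f'$.

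**(A2)** The function $\mathcal W_2^2(\cdot,\nu)$ is flat-convex and weakly lower semicontinuous, and its sublevel sets have bounded second moments [AGS]. With (A1), it follows that $\sigma\operatorname{KL}(\cdot|\pi)+\frac1{2t}\mathcal W_2^2(\cdot,\nu)$ has a unique minimizer in $\mathcal P_2$ whenever $\pi,\nu\in\mathcal P_2$.

**(A3)** If $\pi$ satisfies $\mathrm{LSI}(C)$, then $\pi\in\mathcal P_2$ and Talagrand's inequality $\mathcal W_2^2(\mu,\pi)\le\frac2C\operatorname{KL}(\mu|\pi)$ holds [OV, BGL]. For bounded Borel $v$, the probability measure proportional to $e^{-v}\pi$ then satisfies $\mathrm{LSI}(Ce^{-(\sup v-\inf v)})$ [HS]. A measure with a $\beta$-strongly convex potential satisfies $\mathrm{LSI}(\beta)$; this is the Bakry–Émery criterion, see [BL].

**(A4)** Let $U$ be convex. Let $(Z,X)$ and $(Z,Y)$ be optimal couplings of measures in $\mathcal P_2$, with the law of $Z$ absolutely continuous. Then $\varepsilon\mapsto\operatorname{KL}(\operatorname{Law}((1-\varepsilon)Y+\varepsilon X)|\rho)$ is convex on $[0,1]$ [AGS, Propositions 9.3.2 and 9.3.9].

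**(A5)** Suppose that $0\le f(y)-f(x)-\langle A(x),y-x\rangle\le\frac K2\|y-x\|^2$ for all $x,y$ in a Hilbert space. Then $\|A(y)-A(x)\|^2\le K\langle A(y)-A(x),y-x\rangle$ [BC, Theorem 18.15].

**(A6)** If finite convex functions on $\mathbb R^d$ converge to finite limits on a dense set, then they converge everywhere to a finite convex function [Roc, Theorem 10.8].
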